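\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Sym}{\mathrm{Sym}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\done}{\hfill$\square$}

\title{\bf Exact recursive inference for graphical multi-fidelity Gaussian processes, on arbitrary DAGs and designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expensive simulator often comes with many cheaper approximations, whose relationships form a directed acyclic graph (DAG). The Graphical Multi-fidelity Gaussian Process (GMGP) of Ji, Mak, Soeder, Paquet and Bass pools data over such a graph. Its posterior is known to be computable recursively when the DAG is an in-tree, the design is nested and the outputs are noise-free. We remove all three conditions. For fixed model parameters, we give a one-pass recursion which returns the exact predictive distribution and likelihood on any DAG and any design, with or without Gaussian noise. After a set-up step that does not involve the kernels, it costs $\cO(\sum_t n_t^3+T(w+1)^3)$ for $T$ nodes with sample sizes $n_t$. For noise-free data, the width $w$ is at most the number of runs that must be added or deleted to make the design nested. We also determine how much information must pass between the nodes, for smooth exact algorithms which take prior means and kernel matrices as free inputs. Suppose the data are noise-free, and we predict at a new input where every simulator influences the target. Then, for every DAG and design, our recursion can be run along a spanning tree on which each message has exactly the minimum length. Its total communication is minimal among all tree networks, and within a factor of two of the minimum among all networks, however many passes are allowed.
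\end{abstract}

\section{Introduction}

Many scientific simulators are too slow to be run more than a few dozen times. Multi-fidelity emulation supplements these runs with output from cheaper, less accurate codes. The standard model is that of \citet{KO}, which arranges the codes in a chain and gives the discrepancy between neighbors a Gaussian process (GP) prior. Simulators with several stages rarely form a chain, since each stage can be simplified separately. For such problems, \citet{Ji} introduced the GMGP model, in which the codes are the nodes of a DAG.

Direct conditioning in these models requires the factorization of one covariance matrix for all runs of all codes. \citet{LG} showed that on a chain, with nested designs and no noise, one small kriging problem per code suffices. The main theorem of \citet[Proposition 2]{Ji} extends this to in-trees, and more general graphs are left there as an open problem. Other work has relaxed the conditions on the design. \citet{KK} and \citet{Ma} impute the runs missing from a nested design on a chain by Monte Carlo. \citet{LGthesis} and \citet{GAR} give closed forms for non-nested designs. \citet{Baillie} prove that the two-level recursion remains exact with noise and without nesting, and note that their approach extends in principle to chains. For general DAGs, \citet{Perlino} develop a nonlinear model with variational, and hence approximate, inference. Junction tree methods \citep{Lauritzen} are exact on any DAG, but their cost is driven by the cliques of a triangulated moral graph, which can be large.

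This leaves two questions. What replaces the recursion of \citet{Ji} for an arbitrary DAG and design? And how much must any such recursion carry from one node to the next? We answer both using one quantity, the \textit{coupling rank} of a set of simulators, which depends on the weighted graph and the design but not on the kernels.

Our first main result (Proposition \ref{p:exact}) is a recursion over clusters of simulators, called c-GMGP, which is exact for every DAG and design and allows Gaussian noise. The length of its messages is set by the coupling rank. For nested noise-free designs, it needs one kriging problem per node and two numbers per message on \textit{every} DAG. Our second main result (Proposition \ref{p:opt}) is a matching lower bound for noise-free data, in a model of distributed computation where each node holds its own prior. It rests on a min-cut formula for the rank of the posterior covariance between two discrepancies (Proposition \ref{p:mincut}).

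Several ideas come from other fields. The recursion is a Gaussian counterpart of the minimal tree realizations of linear codes \citep{Forney,Kashyap}; \citet{CP} recently used rank decompositions for exact decoding. The min-cut formula is derived from the linking theorem of \citet{Tutte}. The optimal tree is a cut tree in the sense of \citet{GH}, as in the network design problem of \citet{Hu}. Lower bounds for smooth real-valued messages go back to \citet{Abelson}. \citet{LT} proved a quadratic bound for computing an entry of the inverse of a sum of two matrices, for a restricted algebraic class of protocols. We need an exact count for symmetric matrices, with a mean vector and smooth messages, and prove it as a lemma.

Section \ref{s:back} reviews the model and shows where the existing recursion fails. Section \ref{s:c} develops c-GMGP, and Section \ref{s:opt} establishes its optimality. Section \ref{s:ex} works through three examples, and Section \ref{s:concl} discusses what remains open. The propositions are proved in the supplementary material, which follows the references.

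\section{Background \& Motivation}\label{s:back}

\subsection{The GMGP model}

Let $\mathcal G$ be a DAG on $V=\{1,\dots,T\}$, numbered so that parents precede children. Let $H\in V$ be the simulator to be predicted. The model is
\begin{equation}\label{e:model}
Z_t(x)=\sum_{p\in\Pa(t)}\rho_{tp}(x)Z_p(x)+\delta_t(x),\qquad t\in V,
\end{equation}
where $\Pa(t)$ is the set of parents of $t$. The discrepancies $\delta_t\sim\mathcal{GP}(\mu_t,k_t)$ are independent, with strictly positive definite kernels. \citet{Ji} take the weight $\rho_{tp}$ to depend only on $p$, which we do not require. As in their theorem, the weights, means and kernels are held fixed.

Collect the weights in the strictly lower triangular matrix $P(x)$, and put $\Psi(x)=(I-P(x))^{-1}$. Then $Z_s(x)=\sum_t\Psi_{st}(x)\delta_t(x)$. The entry $\Psi_{st}(x)$ is the sum, over directed paths from $t$ to $s$, of the product of the weights along the path \citep{Wright}. We fix a prediction input $x_*$ and write $a_t=\Psi_{Ht}(x_*)$, so that
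\[
Z_H(x_*)=\sum_{t\in V}a_t\delta_t(x_*).
\]
One backward substitution over the edges gives all the $a_t$.

Simulator $t$ is run on a set $\D_t$ of $n_t\ge0$ inputs. Let $\X=\bigcup_t\D_t$ and $N=\sum_tn_t$. The data $z\in\R^N$ are indexed by the \textit{runs} $(t,x)$ with $x\in\D_t$. We have
\begin{equation}\label{e:L}
z=\sum_{t\in V}L_t\,\delta_t(\X),\qquad \Sigma:=\Cov(z)=\sum_{t\in V}L_tK_tL_t^\top .
\end{equation}
Here $K_t=k_t(\X,\X)$, and row $(s,x)$ of the $N\times|\X|$ matrix $L_t$ has $\Psi_{st}(x)$ in column $x$ and zeros elsewhere. Since each $\Psi(x)$ is invertible, $[L_1,\dots,L_T]$ has rank $N$, and $\Sigma$ is positive definite.

Gaussian noise is a special case of this set-up. If some runs of $t$ have independent Gaussian errors, attach to $t$ a new child with weight one and a white noise kernel, and assign those runs to the child. This at most doubles $T$. For noisy data, all notation refers to the enlarged graph.

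\subsection{The r-GMGP recursion}

Call an input $x$ \textit{nested} if every node run at $x$ has all its parents run at $x$. Let $\X_0\subseteq\X$ be the set of inputs that are not nested. The design is nested if $\X_0$ is empty. In that case $\delta_t(\D_t)$ can be read from the residuals
\begin{equation}\label{e:res}
z_{(t,x)}-\sum_{p\in\Pa(t)}\rho_{tp}(x)\,z_{(p,x)}=\delta_t(x).
\end{equation}
Let $\hat\delta_t$ and $v_t$ be the kriging mean and variance of $\delta_t(x_*)$ given $\delta_t(\D_t)$. The r-GMGP recursion of \citet{Ji} is
\begin{equation}\label{e:r}
m_t=\sum_{p\in\Pa(t)}\rho_{tp}(x_*)\,m_p+\hat\delta_t,\qquad
s_t^2=\sum_{p\in\Pa(t)}\rho_{tp}(x_*)^2s_p^2+v_t .
\end{equation}
They prove that $m_H$ and $s_H^2$ are the posterior mean and variance when $\mathcal G$ is an \textit{in-tree}, meaning that each node has exactly one path to $H$. The factorization cost is then $\cO(\sum_tn_t^3)$ in place of $\cO(N^3)$.

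Even a small multi-stage simulator violates this condition. Suppose there are two stages, each with a cheap and an accurate version. The four codes form a \textit{diamond}, with paths $L\to M_1\to H$ and $L\to M_2\to H$. With unit weights, $Z_H=2\delta_L+\delta_{M_1}+\delta_{M_2}+\delta_H$. Under a nested design, the code $L$ thus contributes $4v_L$ to the posterior variance, while \eqref{e:r} reports $2v_L$. Moreover, if one run of $L$ fails at an input where $M_1$ was run, a residual in \eqref{e:res} is unavailable and \eqref{e:r} cannot be evaluated.

\section{The cluster recursion}\label{s:c}

\subsection{Coupling rank}

For $U\subseteq V$, write $U^c=V\setminus U$ and $L_U=[L_t]_{t\in U}$. Define the \textit{coupling rank}
\begin{equation}\label{e:lambda}
\lambda(U)=\rank L_U+\rank L_{U^c}-N .
\end{equation}
This is the connectivity function of matroid theory, applied to the columns in \eqref{e:L}. The matrices $L_U$ are block diagonal over inputs, so $\lambda(U)=\sum_{x\in\X}\lambda_x(U)$, where $\lambda_x$ is defined by \eqref{e:lambda} from the runs at $x$ alone. Let $d_{\rm nest}$ be the least number of runs that must be added or deleted, in any combination, to make the design nested.

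\begin{prop}\label{p:rank}
For every DAG, design and set $U\subseteq V$, the following hold.
\begin{enumerate}[(a)]
\item For every choice of kernels, the posterior cross-covariance of $\{\delta_t(\X)\}_{t\in U}$ and $\{\delta_t(\X)\}_{t\in U^c}$ has rank $\lambda(U)$.
\item $\lambda_x(U)\le\rank P(x)_{U,U^c}+\rank P(x)_{U^c,U}$, and $\lambda_x(U)=0$ if $x$ is nested.
\item $\lambda(U)\le d_{\rm nest}$.
\item If no edge weight vanishes on $\X$, then $\lambda$ is identically zero if and only if the design is nested.
\end{enumerate}
\end{prop}

Thus, for nonzero weights, the discrepancies are independent a posteriori precisely when the design is nested, whatever the shape of the graph. Parts (b) and (c) give two separate reasons for the dependence to have low rank. The graph may have cuts of low rank, or the design may be close to nested.

\subsection{c-GMGP: recursive formulation}

We first identify the data that a cluster $U$ can process by itself. Let
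\[
J_U=\{g\in\R^N: g^\top L_{U^c}=0\}.
\]
The contrasts $g^\top z$ with $g\in J_U$ involve only the discrepancies in $U$. We call them the \textit{internal data} of $U$. We have $J_U\cap J_{U^c}=\{0\}$ and $\dim J_U+\dim J_{U^c}=N-\lambda(U)$. We may therefore choose a set $B_U$ of $\lambda(U)$ runs whose coordinate vectors $e_b$ span a complement of $J_U\oplus J_{U^c}$. Put
\[
f_U=\sum_{t\in U}a_t\delta_t(x_*),\qquad Y_U=\sum_{t\in U}L_t\,\delta_t(\X),\qquad y_U=(Y_U)_{B_U}.
\]
These are the contributions of $U$ to the target, to all runs, and to the runs in $B_U$. The \textit{message} of $U$ is the Gaussian law of $(f_U,y_U)$ given the internal data of $U$. Its mean and covariance consist of $\ell(\lambda(U))$ numbers, where
\[
\ell(j)=(j+1)(j+4)/2 .
\]

The runs outside $B_U$ need not be tracked. Indeed, any $g\in\R^N$ can be written uniquely as $g=g'+g''+\sum_{b\in B_U}c_be_b$ with $g'\in J_U$ and $g''\in J_{U^c}$, and then
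\begin{equation}\label{e:key}
g^\top Y_U=g'^\top z+c^\top y_U .
\end{equation}

A \textit{merge tree} starts from the singletons of $V$ and repeatedly unites two current clusters, until only $V$ is left. Its \textit{width} $w$ is the largest value of $\lambda$ among its $2T-1$ clusters. Algorithm \ref{alg} passes messages up any merge tree.

\begin{algorithm}[ht]
\caption{c-GMGP prediction}\label{alg}
\textbf{Input:} The model \eqref{e:model}, the data $z$, an input $x_*$ and a merge tree.\\
\textbf{Output:} The law of $Z_H(x_*)$ given $z$.
\begin{algorithmic}[1]
\State \textit{Set-up.} Working input by input, choose $B_U$ for each cluster. For each merge $U=U_1\cup U_2$, choose a matrix $G_U$ whose columns are a basis of a complement of $J_{U_1}\oplus J_{U_2}$ in $J_U$. Compute the $a_t$, the available residuals \eqref{e:res}, and the coefficients from \eqref{e:key} needed in step 3.
\State \textit{Leaves.} For each $t$, let $\D_t^\circ$ be the set of $x\in\D_t$ at which every parent $p$ with $\rho_{tp}(x)\ne0$ was run. Obtain the message of $\{t\}$ by kriging $\delta_t$ from its residuals on $\D_t^\circ$.
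\State \textit{Merges.} For each merge $U=U_1\cup U_2$, take the product of the two messages. Using $f_U=f_{U_1}+f_{U_2}$, $Y_U=Y_{U_1}+Y_{U_2}$ and \eqref{e:key} for $U_1$ and $U_2$, map it to a law for $(f_U,y_U,G_U^\top Y_U)$. Condition on $G_U^\top Y_U=G_U^\top z$.
\State Return the message of $V$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{p:exact}
For every DAG, design and merge tree, and for fixed model parameters, Algorithm \ref{alg} returns the exact posterior distribution of $Z_H(x_*)$. The same pass gives the exact likelihood of $z$. Counting an evaluation of a weight, mean or kernel as one operation, steps 2--4 cost
\[
\cO\Big(\sum_{t\in V}n_t^3+T(w+1)^3\Big).
\]
Step 1 does not involve the means or kernels. It costs $\cO\big(|\X_0|T^4+\sum_t(n_t+1)(|\Pa(t)|+1)\big)$.
\end{prop}

For a given graph, the set-up cost is linear in the sample sizes. By Proposition \ref{p:rank}(c), every merge tree has $w\le d_{\rm nest}$. For instance, with $T$ simulators of about $n$ runs each, the r-GMGP factorization cost $\cO(Tn^3)$ is retained on any DAG, even after $\cO(n)$ arbitrary changes to a nested design. Note also that $d_{\rm nest}$ can be far smaller than the number of runs an imputation method must fill in. One run of $H$ at an otherwise unused input calls for an imputed run at every ancestor of $H$, but adds at most one to $w$.

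\subsection{Nested designs on general DAGs}

When the design is nested, all the sets $B_U$ are empty, and a merge just adds two means and two variances. The result has a closed form.

\begin{prop}\label{p:nested}
Suppose the data are noise-free and the design is nested. On every DAG, the posterior mean and variance of $Z_H(x_*)$ are
\[
\mu_*=\sum_{t\in V}a_t\hat\delta_t=m_H,\qquad \sigma_*^2=\sum_{t\in V}a_t^2v_t .
\]
Suppose further that $x_*\notin\X$, that all edge weights are positive at $x_*$, and that every node has a path to $H$. If $\Pi$ is the largest number of paths from one node to $H$, then $s_H^2\le\sigma_*^2\le\Pi s_H^2$. Moreover, $s_H^2=\sigma_*^2$ if and only if $\mathcal G$ is an in-tree.
\end{prop}

The in-tree condition is therefore necessary for the variance formula in \eqref{e:r}, under these assumptions. It is not needed for the mean, or for the computational saving. To correct the variance, one sums the path weights before squaring them.

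\section{Optimal communication}\label{s:opt}

One attraction of a recursive formulation is that the simulators can be handled by different processors. We now ask how many numbers those processors must exchange.

\subsection{Dependence between two simulators}

For distinct nodes $s$ and $t$, let
\[
\kappa_{st}=\min\{\lambda(U): s\in U,\ t\notin U\}.
\]
By Proposition \ref{p:rank}(a), each cut separating $s$ from $t$ limits the rank of their posterior dependence. For almost all priors, there is no other limit.

\begin{prop}\label{p:mincut}
For every DAG and design, $\rank\Cov(\delta_s(\X),\delta_t(\X)\mid z)\le\kappa_{st}$. Equality holds for all positive definite $(K_1,\dots,K_T)$ outside the zero set of a nonzero polynomial.
\end{prop}

\subsection{Choice of the recursion tree}

Suppose processor $t$ holds $\theta_t$, the prior mean vector and covariance matrix of $\delta_t$ on $\{x_*\}\cup\X$. The graph, weights, design, data and $x_*$ are fixed and known to all. A \textit{smooth algorithm} is a fixed finite sequence of transmissions. In each of them, one processor sends another a real number, which is a $C^2$ function of the sender's $\theta_t$ and of the numbers it has received so far. At the end, two outputs are computed in the same way, each by some processor. The algorithm is \textit{exact} if these outputs are the posterior mean and variance of $Z_H(x_*)$ for all $(\theta_1,\dots,\theta_T)$ in some nonempty open set of priors. Local computation is unlimited, and any number of passes is allowed.

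Any spanning tree on $V$, rooted at $H$, turns Algorithm \ref{alg} into a smooth exact algorithm. Each processor merges its own leaf message with the messages it receives, and sends the result toward $H$. If deleting a link of the tree leaves the components $U$ and $U^c$, that link carries $\ell(\lambda(U))$ numbers. The links need not be edges of $\mathcal G$.

Call the spanning tree a \textit{cut tree} if $\lambda(U)=\kappa_{st}$ for each link $\{s,t\}$ and its component $U$. A cut tree exists for every symmetric submodular set function. This is the theorem of \citet{GH}, in the generality given by \citet{GR}. Our function $\lambda$ is symmetric, and it is submodular because matrix rank is. So every DAG and design has a cut tree.

\begin{prop}\label{p:opt}
Consider any DAG and any design with noise-free data. Suppose $x_*\notin\X$ and $a_t\ne0$ for all $t$.
\begin{enumerate}[(a)]
\item If $s\in U$ and $t\notin U$, every smooth exact algorithm sends at least $\ell(\kappa_{st})$ numbers between $U$ and $U^c$.
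\item Along each link $\{s,t\}$ of a cut tree, c-GMGP sends $\ell(\kappa_{st})$ numbers. No smooth exact algorithm sends fewer across the cut defined by that link.
\item Let $Q$ be the sum of $\ell(\kappa_{st})$ over the links of a cut tree. Every smooth exact algorithm sends at least $Q/2$ numbers in total. It sends at least $Q$ if the pairs of processors that communicate form a tree.
\end{enumerate}
\end{prop}

The condition $a_t\ne0$ holds, for example, when the weights are positive and every node has a path to $H$. The bound applies to algorithms which, like r-GMGP, accept arbitrary means and kernels. It does not apply if the kernels lie in a known parametric family and the processors simply exchange hyperparameters. The rank identity in Proposition \ref{p:rank}(a), by contrast, holds for each individual choice of kernels.

\section{Examples}\label{s:ex}

In this section the data are noise-free, the weights are positive, every node has a path to $H$, and $x_*\notin\X$.

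\subsection{In-trees with arbitrary designs}

Let $p\to t$ be an edge of an in-tree, and let $U$ consist of $p$ and its ancestors. Let $d_p$ be the number of inputs at which some descendant of $p$ was run but $p$ was not. We claim that $\lambda(U)=\kappa_{pt}=d_p$.

At each of these $d_p$ inputs, column $x$ of $L_p$ is $\rho_{tp}(x)$ times column $x$ of $L_t$, and both are nonzero. Hence $\lambda_x\ge1$ on every set that separates $p$ from $t$, while $\lambda_x(U)\le1$ by Proposition \ref{p:rank}(b). At any other input, the runs in $U$ are internal to $U$. Each run $(s,x)$ outside $U$ is internal to $U^c$, after subtracting $\Psi_{sp}(x)z_{(p,x)}$ if $s$ is a descendant of $p$. So $\lambda_x(U)=0$ there, which proves the claim.

An in-tree is thus its own cut tree, and the edge leaving $p$ needs exactly $(d_p+1)(d_p+4)/2$ numbers. For a nested design these are the two numbers passed by r-GMGP.

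\subsection{A diamond with failed runs}

Return to the diamond of Section \ref{s:back}. Suppose only $M_1$ and $M_2$ were run at ten inputs, and only $L$ and $H$ were run at ten others. All remaining inputs, however many, are nested. An input of the first kind contributes one to $\lambda(U)$ if $U$ splits $\{L,M_1,M_2\}$, and zero otherwise. An input of the second kind does the same for $\{M_1,M_2,H\}$. Hence $\lambda(\{L\})=\lambda(\{H\})=10$, and the other five cuts have coupling rank $20$.

The path $L,M_1,M_2,H$ is a cut tree, and c-GMGP sends $77+252+77=406$ numbers along it. This path uses the link $\{M_1,M_2\}$, which is not an edge of the DAG. In a spanning tree made of DAG edges, two links separate $M_1$ from $M_2$, so any smooth exact algorithm on it sends at least $252+252+77=581$ numbers. Following the edges of the scientific graph is therefore not always optimal.

\subsection{Densely connected layers}

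Suppose the simulators are arranged in layers, and each is a parent of all those in the next layer. Let the weights depend only on the parent, as in \citet{Ji}. Each simulator is run on an arbitrary subset of a common pool of $n$ inputs.

Merge the nodes one at a time, layer by layer. For an initial segment $U$, the matrix $P(x)_{U,U^c}$ is zero and $P(x)_{U^c,U}$ has at most two distinct nonzero rows. For a singleton, each of these matrices has rank at most one. Proposition \ref{p:rank}(b) gives $w\le2n$, so the cost after set-up is $\cO(Tn^3)$ however wide the layers are. Direct factorization can cost of order $T^3n^3$, and every layer but the last is a clique of the moral graph.

\section{Conclusion}\label{s:concl}

Exact recursive inference for the GMGP does not require an in-tree, a nested design or noise-free outputs. The coupling rank measures the posterior dependence that a departure from nesting creates, and c-GMGP carries just that dependence from one cluster to the next. Under the conditions of Proposition \ref{p:opt}, its messages along a cut tree cannot be shortened.

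Our lower bounds count transmitted numbers, and we do not claim that the arithmetic cost in Proposition \ref{p:exact} is optimal. The merge tree of least width may also differ from the one given by a cut tree. It remains open whether the factor of two in Proposition \ref{p:opt}(c) can be removed, and what the sharp count is for noisy data. Finally, the results concern the linear model with fixed parameters, and do not cover the nonlinear d-GMGP of \citet{Ji}.

\begin{thebibliography}{99}\small
\bibitem[Abelson(1980)]{Abelson} Abelson, H. (1980). Lower bounds on information transfer in distributed computations. \textit{Journal of the ACM} 27.
\bibitem[Anderson and Duffin(1969)]{AD} Anderson, W. N. and Duffin, R. J. (1969). Series and parallel addition of matrices. \textit{Journal of Mathematical Analysis and Applications} 26.
\bibitem[Baillie et al.(2025)]{Baillie} Baillie, N., Kerleguer, B., Feau, C. and Garnier, J. (2025). Multi-fidelity Gaussian process regression for noisy outputs and non-nested experimental designs: decoupled versus joint likelihood optimization. arXiv:2511.20183.
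\bibitem[Cheng and Pan(2026)]{CP} Cheng, B. and Pan, F. (2026). Exact maximum likelihood decoding beyond treewidth via rank-decomposition dynamic programming. arXiv:2609.39556.
\bibitem[Forney(2001)]{Forney} Forney, G. D. (2001). Codes on graphs: normal realizations. \textit{IEEE Transactions on Information Theory} 47.
\bibitem[Goemans and Ramakrishnan(1995)]{GR} Goemans, M. X. and Ramakrishnan, V. S. (1995). Minimizing submodular functions over families of sets. \textit{Combinatorica} 15.
\bibitem[Gomory and Hu(1961)]{GH} Gomory, R. E. and Hu, T. C. (1961). Multi-terminal network flows. \textit{Journal of the SIAM} 9.
\bibitem[Hu(1974)]{Hu} Hu, T. C. (1974). Optimum communication spanning trees. \textit{SIAM Journal on Computing} 3.
\bibitem[Ji et al.(2024)]{Ji} Ji, Y., Mak, S., Soeder, D., Paquet, J.-F. and Bass, S. A. (2024). A graphical multi-fidelity Gaussian process model, with application to emulation of heavy-ion collisions. \textit{Technometrics} 66. arXiv:2108.00306.
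\bibitem[Kashyap(2009)]{Kashyap} Kashyap, N. (2009). On minimal tree realizations of linear codes. \textit{IEEE Transactions on Information Theory} 55.
\bibitem[Kennedy and O'Hagan(2000)]{KO} Kennedy, M. C. and O'Hagan, A. (2000). Predicting the output from a complex computer code when fast approximations are available. \textit{Biometrika} 87.
\bibitem[Konomi and Karagiannis(2021)]{KK} Konomi, B. A. and Karagiannis, G. (2021). Bayesian analysis of multifidelity computer models with local features and nonnested experimental designs. \textit{Technometrics} 63.
\bibitem[Lauritzen(1996)]{Lauritzen} Lauritzen, S. L. (1996). \textit{Graphical Models}. Oxford University Press.
\bibitem[Le Gratiet(2013)]{LGthesis} Le Gratiet, L. (2013). \textit{Multi-fidelity Gaussian process regression for computer experiments}. PhD thesis, Universit\'e Paris-Diderot.
\bibitem[Le Gratiet and Garnier(2014)]{LG} Le Gratiet, L. and Garnier, J. (2014). Recursive co-kriging model for design of computer experiments with multiple levels of fidelity. \textit{International Journal for Uncertainty Quantification} 4.
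\bibitem[Luo and Tsitsiklis(1993)]{LT} Luo, Z.-Q. and Tsitsiklis, J. N. (1993). On the communication complexity of distributed algebraic computation. \textit{Journal of the ACM} 40.
\bibitem[Ma et al.(2022)]{Ma} Ma, P., Karagiannis, G., Konomi, B. A., Asher, T. G., Toro, G. R. and Cox, A. T. (2022). Multifidelity computer model emulation with high-dimensional output: an application to storm surge. \textit{Journal of the Royal Statistical Society, Series C} 71.
\bibitem[Oxley(2011)]{Oxley} Oxley, J. (2011). \textit{Matroid Theory}, 2nd edition. Oxford University Press.
\bibitem[Perlino et al.(2026)]{Perlino} Perlino, F. L., Hamelijnck, O., Johansen, A. M. and Damoulas, T. (2026). Deep Gaussian processes on directed acyclic graphs. arXiv:2607.09645.
\bibitem[Tutte(1965)]{Tutte} Tutte, W. T. (1965). Menger's theorem for matroids. \textit{Journal of Research of the National Bureau of Standards} 69B.
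\bibitem[Wang et al.(2022)]{GAR} Wang, Y., Xing, Z. and Xing, W. W. (2022). GAR: generalized autoregression for multi-fidelity fusion. \textit{Advances in Neural Information Processing Systems} 35. arXiv:2301.05729.
\bibitem[Wright(1934)]{Wright} Wright, S. (1934). The method of path coefficients. \textit{Annals of Mathematical Statistics} 5.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Proof of Proposition \ref{p:rank}}

We begin with two lemmas. The first is essentially the range formula for parallel sums of matrices \citep{AD}.

\begin{lemma}\label{l:two}
Let $[F_1,F_2]$ have full row rank $n$, let $\Omega_1,\Omega_2$ be positive definite, and let $S=F_1\Omega_1F_1^\top+F_2\Omega_2F_2^\top$. Then $\rank(F_1^\top S^{-1}F_2)=\rank F_1+\rank F_2-n$.
\end{lemma}

\textit{Proof.} The null space of $F_1^\top S^{-1}$ is $S\ker F_1^\top$, of dimension $n-\rank F_1$. It lies in the column space of $F_2$, because $Sg=F_2\Omega_2F_2^\top g$ when $F_1^\top g=0$. Apply the rank--nullity theorem to $F_1^\top S^{-1}$ restricted to that column space. \done

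\begin{lemma}\label{l:leaf}
The residual contrasts \eqref{e:res} for $x\in\D_t^\circ$, with terms of zero weight omitted, form a basis of $J_{\{t\}}$. At a nested input $x$, the part of $J_U$ supported at $x$ is spanned by the residual contrasts of the nodes of $U$ run at $x$, and $\lambda_x(U)=0$.
\end{lemma}

\textit{Proof.} Each $J_U$ is a direct sum over inputs. Fix $x$, and view a contrast at $x$ as a vector $g\in\R^T$ supported on the nodes run at $x$. It lies in $J_{\{t\}}$ exactly when $g^\top\Psi(x)$ vanishes outside coordinate $t$, that is, when $g^\top$ is a multiple of row $t$ of $I-P(x)$. That row has the required support exactly when $x\in\D_t^\circ$.

At a nested input every run has a residual contrast. These contrasts form a unit triangular system, and hence a basis of the contrasts at $x$. Those of nodes in $U$ lie in $J_U$, and the others lie in $J_{U^c}$. The remaining claims follow from $J_U\cap J_{U^c}=\{0\}$. \done

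\subsection{Property (a)}

Let $K_U$ be block diagonal with blocks $K_t$, $t\in U$. The two groups are independent a priori, so their posterior cross-covariance is $-K_UL_U^\top\Sigma^{-1}L_{U^c}K_{U^c}$. The outer factors are invertible, and Lemma \ref{l:two} gives rank $\lambda(U)$.

\subsection{Property (b)}

Drop $x$ from the notation, and let $O$ be the set of nodes run at $x$. The block of $L_U$ at $x$ is $\Psi_{O,U}$, whose rank is at most $|O\cap U|+\rank\Psi_{U^c,U}$. The $(U^c,U)$ block of $(I-P)\Psi=I$ reads
\[
(I-P_{U^c,U^c})\Psi_{U^c,U}=P_{U^c,U}\Psi_{U,U}.
\]
The first factor is unit triangular, so $\rank\Psi_{U^c,U}\le\rank P_{U^c,U}$. Add the corresponding bound for $U^c$ and subtract $|O|$. The claim for nested inputs is in Lemma \ref{l:leaf}.

\subsection{Properties (c) and (d)}

Adding a run appends one row to $L_U$ and to $L_{U^c}$, after padding with zero columns if its input is new. Each rank increases by zero or one, and $N$ increases by one. So adding or deleting a run changes $\lambda(U)$ by at most one. Since $\lambda$ vanishes for nested designs, this proves (c) and one direction of (d).

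Conversely, suppose $\lambda(\{t\})=0$ for all $t$. Then $\dim J_{\{t\}}=N-\rank L_{V\setminus\{t\}}=\rank L_t$. By Lemma \ref{l:leaf}, $\sum_t|\D_t^\circ|=\sum_t\rank L_t\ge N$. Hence $\D_t^\circ=\D_t$ for all $t$. With nonzero weights, this says that the design is nested. \done

\section{Proof of Proposition \ref{p:exact}}

\subsection{Exactness}

By definition, $J_U\cap J_{U'}=J_{U\cap U'}$, $J_\emptyset=\{0\}$ and $J_V=\R^N$. In particular, at a merge $U=U_1\cup U_2$, the sum $J_{U_1}+J_{U_2}$ is direct and lies in $J_U$. So $G_U$ exists. We show by induction that the algorithm computes the message of each cluster.

By Lemma \ref{l:leaf}, the internal data of $\{t\}$ are equivalent to $\delta_t(\D_t^\circ)$. Each entry of $(f_{\{t\}},y_{\{t\}})$ is a known multiple of one value of $\delta_t$. Thus step 2 is correct.

Now consider a merge. The internal data of $U_i$ and the pair $(f_{U_i},y_{U_i})$ are functions of $\{\delta_t\}_{t\in U_i}$, and these two families of discrepancies are independent. Given the internal data of both clusters, the two pairs are therefore independent, with laws equal to the two messages. By \eqref{e:key}, $(f_U,y_U,G_U^\top Y_U)$ is an affine function of these pairs, whose offset is determined by those internal data. Step 3 thus forms its correct conditional law.

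The columns of $G_U$ lie in $J_U$, so $G_U^\top Y_U=G_U^\top z$. These contrasts, together with the internal data of $U_1$ and $U_2$, span the internal data of $U$. Their conditional covariance is nonsingular, because $\Sigma$ is positive definite and the columns of $G_U$ are independent modulo $J_{U_1}\oplus J_{U_2}$. Conditioning on them gives the message of $U$. Finally, $J_V=\R^N$, $B_V$ is empty and $f_V=Z_H(x_*)$, so the last message is the posterior.

For the likelihood, the density of the internal data of $U$ is the product of the densities for $U_1$ and $U_2$ and the conditional density of $G_U^\top z$. The leaf contrasts and the columns of all the $G_U$ form an invertible $N\times N$ matrix $G$. The density of $z$ is then $|\det G|$ times the product of the Gaussian densities of the values conditioned on in steps 2 and 3.

\subsection{Cost}

A leaf is a kriging problem with at most $n_t$ observations and $w+1$ targets, which costs $\cO(n_t^3+(w+1)^3)$. At a merge, since $J_{U_1}\subseteq J_U$,
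\[
J_U\cap(J_{U_1}\oplus J_{U_1^c})=J_{U_1}\oplus(J_U\cap J_{U_1^c})=J_{U_1}\oplus J_{U_2}.
\]
Hence $J_U/(J_{U_1}\oplus J_{U_2})$ embeds in $\R^N/(J_{U_1}\oplus J_{U_1^c})$, and $G_U$ has at most $\lambda(U_1)\le w$ columns. Every Gaussian vector in step 3 thus has dimension at most $2w+2$. Each of the $T-1$ merges costs $\cO((w+1)^3)$.

In step 1, the residuals and the $a_t$ cost $\cO(\sum_t(n_t+1)(|\Pa(t)|+1))$. By Lemma \ref{l:leaf}, a nested input contributes nothing to any $B_U$ or $G_U$, and contributes a factor of one to $|\det G|$. At an input in $\X_0$, each cluster needs a bounded number of Gaussian eliminations and products of matrices of order $\cO(T)$. This costs $\cO(T^4)$ per input, which also covers that input's factor of $\det G$. \done

\section{Proof of Proposition \ref{p:nested}}

By Lemma \ref{l:leaf}, conditioning on $z$ is the same as conditioning on all the $\delta_t(\D_t)$. The variables $\delta_t(x_*)$ therefore remain independent, with means $\hat\delta_t$ and variances $v_t$. This gives $\mu_*$ and $\sigma_*^2$. The first recursion in \eqref{e:r} is the system $(I-P(x_*))m=\hat\delta$, so $m_H=\mu_*$.

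For a path $\pi$, let $\rho_\pi$ be the product of its weights at $x_*$. Unrolling the second recursion gives
\[
s_H^2=\sum_tv_t\sum_{\pi:t\to H}\rho_\pi^2,\qquad\text{whereas}\qquad
\sigma_*^2=\sum_tv_t\Big(\sum_{\pi:t\to H}\rho_\pi\Big)^2 .
\]
The upper bound is the Cauchy--Schwarz inequality. All $\rho_\pi$ are positive, and all $v_t$ are positive since $x_*\notin\X$. So $s_H^2\le\sigma_*^2$, with strict inequality exactly when some node has two paths to $H$. \done

\section{Proof of Proposition \ref{p:mincut}}

The covariance in question is $-K_sL_s^\top\Sigma^{-1}L_tK_t$. It thus suffices to prove the following lemma, which uses nothing about the matrices $L_v$ beyond their joint rank.

\begin{lemma}\label{l:link}
Let $[L_1,\dots,L_T]$ be any real matrix of full row rank $N$, and define $\Sigma$, $\lambda$ and $\kappa_{st}$ from it as above. For positive definite $K_1,\dots,K_T$, we have $\rank(L_s^\top\Sigma^{-1}L_t)\le\kappa_{st}$, with equality outside the zero set of a nonzero polynomial.
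\end{lemma}

We use the linking theorem of \citet{Tutte}; see also \citet[Section 8.5]{Oxley}. For a finite family $E$ of vectors with rank function $r$, and disjoint subfamilies $E_s$ and $E_t$, it states that
\begin{multline}\label{e:tutte}
\max_{C\subseteq E\setminus(E_s\cup E_t)}\big\{r(E_s\cup C)+r(E_t\cup C)-r(E_s\cup E_t\cup C)-r(C)\big\}\\
=\min_{E_s\subseteq F\subseteq E\setminus E_t}\big\{r(F)+r(E\setminus F)-r(E)\big\}.
\end{multline}

\textit{Proof.} If $s\in U$ and $t\notin U$, the matrix is a submatrix of $L_U^\top\Sigma^{-1}L_{U^c}$, so Lemma \ref{l:two} gives the upper bound. For the lower bound we may assume $\kappa_{st}\ge1$.

Let $E_s$ and $E_t$ be the columns of $L_s$ and $L_t$. For each other node $v$, put $r_v=\rank L_v$. Choose a family $E_v$ of $2r_v$ vectors in the column space of $L_v$, any $r_v$ of which span that space. Let $E$ be the disjoint union of all these families, so that $r(E)=N$.

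Given $F$ as in \eqref{e:tutte}, let $U$ consist of $s$ and those $v\notin\{s,t\}$ with $|F\cap E_v|\ge r_v$. Then the span of $F$ contains the columns of $L_U$, and the span of $E\setminus F$ contains those of $L_{U^c}$. So the right side of \eqref{e:tutte} is at least $\kappa_{st}$.

Take a maximizer $C$ on the left side. Adding to $C$ a vector of $E$ outside the span of $E_s\cup E_t\cup C$ increases all four ranks by one. We may therefore assume that $r(E_s\cup E_t\cup C)=N$. For $\varepsilon>0$, the matrix
\[
\Sigma_\varepsilon=S+\varepsilon^{-1}\sum_{c\in C}cc^\top,\qquad S=L_sL_s^\top+L_tL_t^\top,
\]
is then positive definite. It has the form $\sum_vL_vK_vL_v^\top$ with symmetric $K_v$, since each $c$ lies in the column space of some $L_v$.

Let the columns of $R$ be an orthonormal basis of $C^\perp$. Then $[R^\top L_s,R^\top L_t]$ has full row rank $N-r(C)$. Block inversion shows that $\Sigma_\varepsilon^{-1}\to R(R^\top SR)^{-1}R^\top$ as $\varepsilon\to0$. By Lemma \ref{l:two}, the limit of $L_s^\top\Sigma_\varepsilon^{-1}L_t$ has rank
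\[
[r(E_s\cup C)-r(C)]+[r(E_t\cup C)-r(C)]-[N-r(C)]\ge\kappa_{st}.
\]
Some minor of order $\kappa_{st}$ is therefore nonzero for small $\varepsilon$. The same minor of $L_s^\top\mathrm{adj}(\Sigma)L_t$ is then a nonzero polynomial in the entries of the symmetric matrices $K_v$, as required. \done

\section{Proof of Proposition \ref{p:opt}}

We first prove a bound for two parties who hold additive shares of a mean vector and a covariance matrix. We then use Lemma \ref{l:link} to find such a problem inside the GMGP, and finally sum over cuts.

\subsection{Two parties}

Let $\Sym_k$ be the space of symmetric $k\times k$ matrices. Give $\mathcal P=\R^k\times\Sym_k$ the inner product $\langle(b,M),(b',M')\rangle=b^\top b'+\mathrm{tr}(MM')$. Parties $A$ and $B$ hold $\theta_A=(b_A,M_A)$ and $\theta_B=(b_B,M_B)$. The pair ranges over a nonempty open subset of $\mathcal P^2$ on which $M=M_A+M_B$ is positive definite. A \textit{transcript} is a sequence
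\[
\phi_j=\Phi_j(\theta_{\tau_j},\phi_1,\dots,\phi_{j-1}),\qquad j=1,\dots,q,
\]
with fixed speakers $\tau_j\in\{A,B\}$ and $C^2$ functions $\Phi_j$ on open domains.

\begin{lemma}\label{l:comm}
If $F_1=e_1^\top M^{-1}e_1$ and $F_2=e_1^\top M^{-1}(b_A+b_B)$ are $C^1$ functions of the transcript, then $q\ge k(k+3)/2+2$.
\end{lemma}

\textit{Proof.} Every definition and claim below has a counterpart with $A$ and $B$ exchanged.

\textit{Step 1: revealed directions.} Let $\gamma_j\in\mathcal P$ be the gradient of $\Phi_j$ in its first argument, evaluated along the transcript. It is a $C^1$ function of $(\theta_A,\theta_B)$. Let $\cS_A^j$ be the span of those $\gamma_i$ with $i\le j$ and $\tau_i=A$. The chain rule and induction give $\nabla_{\theta_A}\phi_j\in\cS_A^j$.

Put $u=M^{-1}e_1$ and $u\odot v=(uv^\top+vu^\top)/2$. The map $v\mapsto u\odot v$ is injective, since $u\ne0$. Define
\[
W_A^j=\{v\in\R^k:(0,u\odot v)\in\cS_A^j\}.
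\]
The rank of a continuous matrix function is constant on some nonempty open subset of any nonempty open set. We may thus shrink the domain so that all the spaces $\cS_A^j,\cS_B^j$, and then all the spaces $W_A^j,W_B^j$, have constant dimension. Their orthogonal projectors are then $C^1$. In particular, a vector in $W_A^j$ at one point extends to a $C^1$ function with values in $W_A^j$. We now work at one fixed point, and omit the superscript when $j=q$. Note that $q\ge\dim\cS_A+\dim\cS_B$.

\textit{Step 2: differentiation in unrevealed directions.} For $\xi\in\mathcal P$, let $\partial_\xi$ be the derivative with respect to $\theta_B$ in direction $\xi$. We claim:
\begin{equation}\label{e:rect}
\text{if $\omega$ is $C^1$ with values in $\cS_A^j$, and $\xi\perp\cS_B^j$, then $\partial_\xi\omega\in\cS_A^j$.}
\end{equation}
Indeed, $\partial_\xi\phi_i=0$ for $i\le j$. So $\partial_\xi\gamma_i=0$ whenever $i\le j$ and $\tau_i=A$. Locally, $\omega$ is a combination with $C^1$ coefficients of a basis chosen among these $\gamma_i$, and \eqref{e:rect} follows.

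For a subspace $W\subseteq\R^k$, let $W^\#=M^{-1}W^\perp$. This is its orthogonal complement for the inner product defined by $M$. If $\xi=(\dot b,\dot M)$, then $\partial_\xi u=-M^{-1}\dot Mu$ and $v^\top\dot Mu=\langle\xi,(0,u\odot v)\rangle$. The latter vanishes for all $\xi\perp\cS_B^j$ exactly when $v\in W_B^j$. Hence
\begin{equation}\label{e:range}
\{\partial_\xi u:\xi\perp\cS_B^j\}=(W_B^j)^\#.
\end{equation}

\textit{Step 3: the first output.} Since $F_1$ is a function of the transcript, its gradient $(0,-u\odot u)$ with respect to either party lies in both $\cS_A$ and $\cS_B$, at every point. Thus $u\in W_A\cap W_B$. Differentiating $(0,u\odot u)$ by \eqref{e:rect} and \eqref{e:range} gives $W_B^\#\subseteq W_A$. Therefore
\begin{equation}\label{e:span}
W_A+W_B=\R^k .
\end{equation}

\textit{Step 4: the matrix directions.} Let $\mathcal M_A=\{S\in\Sym_k:(0,S)\in\cS_A\}$. We show that $\mathcal M_A+\mathcal M_B=\Sym_k$. Let $S\in\Sym_k$ be orthogonal to both spaces. Then $v^\top Su=0$ for all $v\in W_A\cup W_B$, so $Su=0$ by \eqref{e:span}.

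Take $v\in W_A^j$ and $h\in(W_B^j)^\#$. Extend $v$ to a $C^1$ function with values in $W_A^j$, and choose $\xi\perp\cS_B^j$ with $\partial_\xi u=h$. By \eqref{e:rect},
\[
h\odot v+u\odot\partial_\xi v\in\mathcal M_A .
\]
Pairing with $S$ and using $Su=0$ gives $h^\top Sv=0$. With $R=M^{-1}S$, this says that $RW_A^j\subseteq W_B^j$. Symmetrically, $RW_B^j\subseteq W_A^j$.

Put $W^j=W_A^j+W_B^j$. If $\tau_j=A$, then $W_B^j=W_B^{j-1}$, and so
\[
RW_A^j\subseteq W_B^{j-1},\qquad RW_B^j=RW_B^{j-1}\subseteq W_A^{j-1}.
\]
Thus $RW^j\subseteq W^{j-1}$, and the same holds if $\tau_j=B$. Since $W^0=\{0\}$ and $W^q=\R^k$, the matrix $R$ is nilpotent. It is similar to the symmetric matrix $M^{-1/2}SM^{-1/2}$, so $S=0$, as claimed.

Let $\alpha=\dim W_A$ and $\beta=\dim W_B$. The space $\mathcal M_A\cap\mathcal M_B$ contains $u\odot(W_A\cap W_B)$, which has dimension $\alpha+\beta-k$ by \eqref{e:span}. Hence
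\begin{equation}\label{e:mat}
\dim\mathcal M_A+\dim\mathcal M_B\ge k(k+1)/2+\alpha+\beta-k .
\end{equation}

\textit{Step 5: the second output.} The gradient $\nabla_{\theta_A}F_2$ lies in $\cS_A$ at every point, and its $\R^k$ component is $u$. By \eqref{e:rect} and \eqref{e:range}, the projection of $\cS_A$ onto $\R^k$ contains $W_B^\#$ as well as $u$. Since $0\ne u\in W_B$, this image has dimension at least $k-\beta+1$. The kernel of the projection is $\{0\}\times\mathcal M_A$. Therefore
\[
\dim\cS_A\ge\dim\mathcal M_A+k-\beta+1,\qquad \dim\cS_B\ge\dim\mathcal M_B+k-\alpha+1 .
\]
Adding these and using \eqref{e:mat} gives $q\ge k(k+1)/2+k+2$. \done

\subsection{Property (a)}

\textit{Adjoining the target.} Let $\bar L_v$ be block diagonal with blocks $a_v$ and $L_v$, and write $\theta_v=(\bar\mu_v,\bar K_v)$. The vector $(Z_H(x_*),z)$ has prior mean $\sum_v\bar L_v\bar\mu_v$ and covariance $\bar\Sigma=\sum_v\bar L_v\bar K_v\bar L_v^\top$. Let $e$ be the first coordinate vector of $\R^{N+1}$. With $z$ now the observed data, put $r=\sum_v\bar L_v\bar\mu_v-(0,z)$. The posterior mean $\mu_*$ and variance $\sigma_*^2$ satisfy
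\begin{equation}\label{e:prec}
e^\top\bar\Sigma^{-1}e=1/\sigma_*^2,\qquad e^\top\bar\Sigma^{-1}r=\mu_*/\sigma_*^2 .
\end{equation}

Since all $a_v$ are nonzero, $[\bar L_1,\dots,\bar L_T]$ has full row rank, and its coupling rank is $\lambda+1$ on every nonempty proper subset of $V$. Put $k=\kappa_{st}+1$. By Lemma \ref{l:link}, the open set on which the algorithm is exact contains a prior at which $\bar L_s^\top\bar\Sigma^{-1}\bar L_t$ has rank $k$. Let $\Sigma_0$ and $r_0$ be the values of $\bar\Sigma$ and $r$ at this prior.

The first row of $\bar L_s^\top\Sigma_0^{-1}\bar L_t$ is nonzero, since its first entry is $a_sa_te^\top\Sigma_0^{-1}e$. We can therefore choose $k$ columns of $\bar L_s$, beginning with $a_se$, and $k$ columns of $\bar L_t$, forming matrices $\Lambda_A$ and $\Lambda_B$ for which
\[
\Gamma=\Lambda_A^\top\Sigma_0^{-1}\Lambda_B
\]
is invertible.

\textit{Reduction to two parties.} Perturb the entries of $\theta_s$ indexed by the chosen columns by a small $(b_A,M_A)\in\mathcal P$. Perturb the corresponding entries of $\theta_t$ by a small $(c,\Delta)\in\mathcal P$. Keep all other entries of all priors fixed. With $\Sigma_B=\Sigma_0+\Lambda_B\Delta\Lambda_B^\top$, we have
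\[
\bar\Sigma=\Sigma_B+\Lambda_AM_A\Lambda_A^\top,\qquad r=r_0+\Lambda_Bc+\Lambda_Ab_A .
\]
The matrix $\Lambda_A$ has full column rank, so we may define
\[
M_B=(\Lambda_A^\top\Sigma_B^{-1}\Lambda_A)^{-1},\qquad b_B=M_B\Lambda_A^\top\Sigma_B^{-1}(r_0+\Lambda_Bc).
\]
The matrix $M_B$ does not depend on $c$. At $(c,\Delta)=0$, its derivative in $\Delta$ is $\dot\Delta\mapsto M_B\Gamma\dot\Delta\Gamma^\top M_B$, which is a bijection of $\Sym_k$. The derivative of $b_B$ in $c$ is the invertible matrix $M_B\Gamma$. Thus $(c,\Delta)\mapsto(b_B,M_B)$ is a local diffeomorphism, and we may regard processor $t$ as holding $(b_B,M_B)$. For small perturbations, $M=M_A+M_B$ is positive definite.

Multiplying out gives $M_B\Lambda_A^\top\Sigma_B^{-1}\bar\Sigma=M\Lambda_A^\top$. Hence $\Lambda_A^\top\bar\Sigma^{-1}=M^{-1}M_B\Lambda_A^\top\Sigma_B^{-1}$, and so
\[
\Lambda_A^\top\bar\Sigma^{-1}\Lambda_A=M^{-1},\qquad \Lambda_A^\top\bar\Sigma^{-1}r=M^{-1}(b_A+b_B).
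\]
Since $\Lambda_Ae_1=a_se$, equation \eqref{e:prec} shows that the two functions in Lemma \ref{l:comm} are $F_1=a_s^2/\sigma_*^2$ and $F_2=a_s\mu_*/\sigma_*^2$.

Let party $A$ simulate all the processors in $U$, and party $B$ all those in $U^c$. Each number sent across the cut is a $C^2$ function of the sending party's input and of the earlier numbers sent across the cut. These numbers, followed by the two outputs, form a transcript of which $F_1$ and $F_2$ are smooth functions. By Lemma \ref{l:comm}, at least $k(k+3)/2=\ell(\kappa_{st})$ numbers cross the cut.

\subsection{Properties (b) and (c)}

A link $\{s,t\}$ of a cut tree, with component $U$, carries $\ell(\lambda(U))=\ell(\kappa_{st})$ numbers. So (b) follows from (a).

For (c), root the cut tree at $H$, and let $t^+$ be the neighbor of $t\ne H$ on the way to $H$. By (a) with $U=\{t\}$, processor $t$ takes part in at least $\ell(\kappa_{tt^+})$ transmissions. Summing over $t\ne H$ counts each transmission at most twice, so there are at least $Q/2$ transmissions.

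Finally, suppose the algorithm communicates along a tree $\mathcal T'$. This tree spans $V$, because by (a) every cut is crossed. Say that a link of $\mathcal T'$ \textit{serves} a link $\{s,t\}$ of the cut tree if deleting it separates $s$ from $t$ in $\mathcal T'$. Deleting any $j$ links of $\mathcal T'$ leaves $j+1$ components. The cut tree is connected, so at least $j$ of its links join different components, and each of these is served by a deleted link. By Hall's marriage theorem, each link of $\mathcal T'$ can be matched to a distinct link $\{s,t\}$ that it serves. By (a), it carries at least $\ell(\kappa_{st})$ numbers. Both trees have $T-1$ links, so the total is at least $Q$. \done

\end{document}
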